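# Robust Decision Making with Inconsistent Assessments: A Sharp Stability Theorem for Risk-Averse Expected Utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

The assessments of a decision maker rarely agree with any one utility function. This paper determines how large the disagreement can be when the independence axiom is violated by at most $\varepsilon$ units of money. Outcomes lie in $[0,1]^d$, and the decision maker respects the unanimous judgments of the concave utilities whose marginal utility lies between $1$ and $A$. For $A\ge2$ and $\varepsilon\le 1/(2d)$, the worst-case error of the best concave utility in predicting certainty equivalents is, up to absolute constants,

$$\min\Big\{1,\ \varepsilon\log\frac{\log A}{\varepsilon}\Big\}\ \text{ if } d=1,\qquad \min\Big\{1,\ d\varepsilon\log\frac{A}{d\varepsilon}\Big\}\ \text{ if } d\ge2 .$$

These bounds do not depend on the number of prizes. Without a bound on marginal utility, the von Neumann–Morgenstern theorem is unstable, even with one attribute and risk aversion. For each risk-averse decision maker satisfying an Archimedean condition, we also characterize the distance to expected utility up to an absolute constant. As an application, a max-min model built from ranges for all gambles between one outcome and the best outcome attains the loss displayed above. No rule based on those gambles guarantees a smaller order.

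**Key Words:** Utility Function, Independence Axiom, Certainty Equivalent, Hyers–Ulam Stability, Robust Optimization

## 1 Introduction

The theorem of von Neumann and Morgenstern (1947) supplies a utility function to a decision maker who satisfies its axioms exactly. Actual decision makers violate the independence axiom (Allais (1953)), and their utilities depend on the method of assessment (Hershey and Schoemaker (1985)). To accommodate this, Hu and Mehrotra (2012) proposed the model

$$\max_{x\in\mathcal X}\ \pi(x),\qquad \pi(x):=\inf_{u\in\mathcal U}\mathbb E[u(\xi(x))], \tag{1.1}$$

in which $\xi(x)$ is the random outcome of decision $x$ and $\mathcal U$ is a set of normalized risk-averse utilities. Their description of $\mathcal U$ includes bounds on marginal utility. It also includes ranges for certainty equivalents, stated in money, which are meant to absorb the decision maker's errors (their Example 2.3).

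This approach presumes that a decision maker who almost satisfies the axioms is almost an expected utility maximizer. If that is false, narrow ranges can make $\mathcal U$ empty or misleading. We ask when the presumption is true, and how wide the ranges must be.

Work on utility elicitation treats inconsistency through an error budget or a model of response noise (Bertsimas and O'Hair (2013), Armbruster and Delage (2015), Chen and Liu (2026)). It does not derive the required tolerance from the size of the violations. The closest result known to us is that of Chambers and Echenique (2025), who show that approximate axioms yield an approximate expected utility representation. Their errors for lotteries are measured in probability, and their bounds grow with the number of prizes.

The underlying mathematical theory starts with Hyers and Ulam (1952). An $\varepsilon$-affine function on a simplex with $n$ vertices is within $O(\varepsilon\log n)$ of an affine function, and the logarithm is necessary (Cholewa (1984), Laczkovich (1999)). In infinite dimension, functionals of entropy type give counterexamples to such stability statements (Ribe (1979), Kalton and Peck (1979), Casini and Papini (1993)).

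These results leave our question open for two reasons. First, monetary prizes form a continuum. Second, converting an error from money to utility and back can multiply it by the ratio $A$ of the largest to the smallest marginal utility. We show that for one attribute the true dependence on this ratio is $\log\log A$.

### 1.1 Inconsistent Risk-Averse Assessments

Let $\Theta:=[0,1]^d$ and $\mathbf 1:=(1,\dots,1)$, and let $\bar y$ be the average of the coordinates of $y$. A *lottery* is a finitely supported distribution on $\Theta$. The diagonal of $\Theta$ serves as the money scale. We write $[t]$ for the point mass $\delta_{t\mathbf 1}$ and $u(t)$ for $u(t\mathbf 1)$. Logarithms are to base 2, and $C$ denotes an absolute constant that may change between statements.

A decision maker assigns a certainty equivalent $c(P)\in[0,1]$ to each lottery $P$. We use the gambles

$$G(p,y):=p\,\delta_y+(1-p)[1],\qquad S_q:=q[0]+(1-q)[1],$$

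and put $s(q):=c(S_q)$. Write $P\succeq Q$ if $\mathbb E_Pu\ge\mathbb E_Qu$ for every nondecreasing concave $u$ on $\Theta$. Unless stated otherwise, we assume the following.

**(A1).** $c([t])=t$ for $t\in[0,1]$.

**(A2).** (Risk aversion) $P\succeq Q$ implies $c(P)\ge c(Q)$.

**(A3).** (Archimedean condition) $s(q)\to1$ as $q\downarrow0$.

For $\varepsilon>0$, call $c$ *$\varepsilon$-independent* if, for all lotteries $P,Q,R$ and all $\lambda\in[0,1]$,

$$c(P)\ge c(Q)+\varepsilon\ \Longrightarrow\ c(\lambda P+(1-\lambda)R)\ge c(\lambda Q+(1-\lambda)R)-\varepsilon. \tag{1.2}$$

Thus a preference reversal of Allais type is allowed unless both of the conflicting preferences are worth about $\varepsilon$ or more. Let $\iota(c)$ be the infimum of such $\varepsilon$. Condition (1.2) then holds for every $\varepsilon>\iota(c)$.

A second index measures violations of betweenness (Dekel (1986)). Let $\beta(c)$ be the least $b\ge0$ such that every finite mixture satisfies

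$$\min_i c(P_i)-b\le c\Big(\sum_i\lambda_iP_i\Big)\le\max_i c(P_i)+b. \tag{1.3}$$

Let $\mathfrak U_1$ consist of the nondecreasing functions $u$ on $\Theta$ that increase strictly along the diagonal and satisfy $u(0)=0$ and $u(1)=1$. Continuity is not required. Let $\mathfrak U_2$ consist of the concave members of $\mathfrak U_1$. We say that $u$ *fits $c$ within $D$ at $P$* if

$$u(c(P)-D)\le\mathbb E_Pu\le u(c(P)+D), \tag{1.4}$$

where the arguments are truncated to $[0,1]$. This is the range condition of Hu and Mehrotra (2012), with half-width $D$. The *distance to expected utility* is

$$\Delta(c):=\inf\{D>0 \mid \text{some } u\in\mathfrak U_2\text{ fits } c \text{ within } D\text{ at every lottery}\}.$$

### 1.2 Contributions and Organization of this Paper

Section 2 constructs a utility from the decision maker's evaluations of the gambles $G(p,y)$. Section 3 uses it to prove that, under (A1)–(A3) and in every dimension,

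$$\tfrac12\max\{\iota(c),\beta(c)\}\le\Delta(c)\le88\,\iota(c)+4\,\beta(c).$$

No such upper bound holds without risk aversion.

Section 4 contains the main result, Theorem 4.4. Under bounds on marginal utility, it gives the exact order of the largest distance compatible with $\varepsilon$-independence. Without such bounds, the distance can be at least $1/54$ however small $\varepsilon$ is. The extremal decision makers themselves use the max-min criterion (1.1). Section 5 applies the results to the decisions produced by (1.1).

## 2 Construction of a Utility Function

We first collect consequences of the definitions. We then assign a loss to each outcome, show that expected loss predicts certainty equivalents, and convert the loss into a concave utility.

### 2.1 Consequences of Approximate Independence

**Lemma 2.1** *Let $u\in\mathfrak U_1$ fit $c$ within $D$ at $P$ and at $Q$. If $\mathbb E_Pu\ge\mathbb E_Qu$, then $c(P)\ge c(Q)-2D$. If $u$ fits within $D$ at every lottery, then $\iota(c)\le 2D$ and $\beta(c)\le2D$. These statements do not require (A2).*

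**Proof:** By (1.4), $u(c(P)+D)\ge u(c(Q)-D)$. Strict monotonicity gives the first claim.

If $c(P)\ge c(Q)+2D$, then (1.4) gives $\mathbb E_Pu\ge\mathbb E_Qu$. This inequality survives mixing with $R$, so the first claim yields (1.2) with $\varepsilon=2D$. The expected utility of a mixture lies between those of two of its components, so the first claim also yields (1.3) with $b=2D$. □

In the rest of this section, $c$ is $\varepsilon$-independent. Note that $s$ is nonincreasing, with $s(0)=1$ and $s(1)=0$.

**Lemma 2.2** *The following statements hold.*

*(i) A mixture of $n$ lotteries satisfies (1.3) with $b=3\varepsilon\lceil\log n\rceil$.*

*(ii) $c((1-t)P+t[1])\le c(P)+t+2\varepsilon$ for $t\in[0,1]$. In particular,*

$$s((1-t)q)\le s(q)+t+2\varepsilon. \tag{2.1}$$

*(iii) For each $t\in[0,1]$ there is $q$ with $t\le s(q)\le t+3\varepsilon$.*

*(iv) If $0\le a\le b\le b+h\le1$, then*

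$$s(b)-s(b+h)\le s(a)-s(a+h)+6\varepsilon. \tag{2.2}$$

**Proof:** Put $P^+:=[\min\{1,c(P)+\varepsilon\}]$ and $P^-:=[\max\{0,c(P)-\varepsilon\}]$. Replacing a component $P$ of a mixture by $P^+$ lowers the certainty equivalent by at most $\varepsilon$. Replacing it by $P^-$ raises the certainty equivalent by at most $\varepsilon$. Both facts follow from (1.2), or from (A2) when the truncation is active.

By (A1) and (A2), the certainty equivalent of a lottery on the diagonal lies between its smallest outcome and its mean. Replacing both components of a mixture therefore gives

$$\min\{c(P),c(Q)\}-3\varepsilon\le c(\lambda P+(1-\lambda)Q)\le\lambda c(P)+(1-\lambda)c(Q)+3\varepsilon. \tag{2.3}$$

As in the classical theory of approximately convex functions, applying (2.3) along a balanced binary tree proves (i). Replacing only $P$ by $P^+$ proves (ii).

Statement (iii) is clear for $t\in\{0,1\}$. Otherwise $q^*:=\sup\{q\mid s(q)\ge t\}$ is positive by (A3). Choose $q<q^*\le q'\le1$ with $s(q')<t$ and $1-q/q'\le\varepsilon$. Then (2.1) gives $t\le s(q)\le s(q')+3\varepsilon\le t+3\varepsilon$.

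For (iv), write $a+h$ and $b$ as convex combinations of $a$ and $b+h$ with complementary weights. Apply the upper bound in (2.3) to the two corresponding mixtures of $S_a$ and $S_{b+h}$, and add. □

Inequality (2.2) is the main use of risk aversion. It says that an added probability of the worst outcome costs no more money at a low certainty equivalent than at a high one, up to $6\varepsilon$.

### 2.2 Calibration by Two-Outcome Gambles

The classical construction matches each outcome $y$ with one standard gamble. A small error in that match can become large when $y$ is mixed with better outcomes. We therefore require a match at all probability levels at once, in the spirit of the lottery equivalents of McCord and de Neufville (1986). Call $w:\Theta\to[0,1]$ a *$\rho$-calibrated loss* if

$$|c(G(p,y))-s(p\,w(y))|\le\rho\qquad\text{for all }p\in[0,1],\ y\in\Theta. \tag{2.4}$$

**Lemma 2.3** *A $3\varepsilon$-calibrated loss exists.*

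**Proof:** Fix $y$ and write $g(p):=c(G(p,y))$. Call $q\in[0,1]$ *small* if $s(pq)>g(p)+\varepsilon$ for some $p$. Call it *large* if $s(p'q)<g(p')-\varepsilon$ for some $p'$.

No $q$ is both small and large. Indeed, the witnesses $p$ and $p'$ would be positive. If $p'\le p$, mix $S_{pq}$ and $G(p,y)$ with $[1]$, using $\lambda=p'/p$. Condition (1.2) gives $s(p'q)\ge g(p')-\varepsilon$, a contradiction. The case $p<p'$ is symmetric.

Let $w=w(y)$ be the supremum of the small numbers, or $0$ if there are none. Every $q<w$ is small and hence not large. Every $q>w$ is not small.

If $w>0$, let $q\uparrow w$ and use (2.1) to obtain $s(pw)\ge g(p)-3\varepsilon$. This inequality is trivial if $w=0$.

If $0<w<1$, let $q\downarrow w$ and use (2.1) to obtain $s(pw)\le g(p)+3\varepsilon$. If $w=0$, the same limit works by (A3). If $w=1$, then $s(p)\le g(p)$ by (A2). □

**Proposition 2.4** *Let $w$ be any $\rho$-calibrated loss. Every lottery $P$ with at most $n$ outcomes satisfies*

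$$|c(P)-s(\mathbb E_Pw)|\le2\rho+14\varepsilon+\min\{\beta(c),\,3\varepsilon\lceil\log n\rceil\}. \tag{2.5}$$

**Proof:** We first prove the bound $2\rho+14\varepsilon$ for $P=p\delta_y+(1-p)\delta_z$. Assume $w(y)\ge w(z)$, and put

$$\mu:=\mathbb E_Pw,\qquad P_q:=p\delta_y+(1-p)S_q,\qquad m(q):=pw(y)+(1-p)q .$$

We claim that

$$|c(P_q)-s(m(q))|\le\rho+3\varepsilon\qquad\text{if }q\le w(y). \tag{2.6}$$

Write $m=m(q)$. If $m=0$, then $P_q=G(p,y)$ and (2.4) applies. Otherwise $0<m\le w(y)$, and

$$P_q=\alpha\,G(m/w(y),y)+(1-\alpha)S_m,\qquad\alpha:=pw(y)/m .$$

Both components have certainty equivalents within $\rho$ of $s(m)$. Hence (2.3) gives (2.6).

*Upper bound.* Let $t:=s(w(z))+\rho+\varepsilon$. If $t>1$, take $q=0$. Otherwise choose $q$ by Lemma 2.2(iii). In both cases

$$q\le w(z),\qquad s(q)-s(w(z))\le\rho+4\varepsilon .$$

Moreover, either $S_q\succeq\delta_z$ or, by (2.4), $c(S_q)\ge c(\delta_z)+\varepsilon$. Thus (2.6) gives

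$$c(P)\le c(P_q)+\varepsilon\le s(m(q))+\rho+4\varepsilon .$$

Apply (2.2) with $a=q$, $b=m(q)$ and $h=(1-p)(w(z)-q)$. Since $b+h=\mu$ and $a+h\le w(z)$, we get $s(m(q))-s(\mu)\le\rho+10\varepsilon$. Therefore $c(P)\le s(\mu)+2\rho+14\varepsilon$.

*Lower bound.* Let $t:=s(w(z))-\rho-4\varepsilon$. If $t<0$, take $q=1$. Otherwise choose $q$ by Lemma 2.2(iii). Now

$$q\ge w(z),\qquad s(w(z))-s(q)\le\rho+4\varepsilon,$$

and either $\delta_z\succeq S_q$ or $c(\delta_z)\ge c(S_q)+\varepsilon$. Hence $c(P)\ge c(P_q)-\varepsilon$.

Suppose $q\le w(y)$. Apply (2.2) with $a=w(z)$, $b=\mu$ and $h=(1-p)(q-w(z))$. This gives $s(\mu)-s(m(q))\le\rho+10\varepsilon$. Together with (2.6), it yields $c(P)\ge s(\mu)-2\rho-14\varepsilon$.

Suppose instead that $q>w(y)$. Then

$$s(w(z))\ge s(w(y))\ge s(q)\ge s(\mu)-\rho-4\varepsilon .$$

By (2.4), both $c(\delta_y)$ and $c(\delta_z)$ are at least $s(\mu)-2\rho-4\varepsilon$. By (2.3), $c(P)\ge s(\mu)-2\rho-7\varepsilon$.

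*General lotteries.* A lottery with at most $n$ outcomes and expected loss $\mu$ is a mixture of at most $n$ lotteries, each having at most two outcomes and expected loss $\mu$. To see this, choose such a lottery within its support and subtract the largest possible multiple. This removes an outcome, and we repeat with the remainder. Each component has certainty equivalent within $2\rho+14\varepsilon$ of $s(\mu)$. Now (1.3) and Lemma 2.2(i) give (2.5). □

### 2.3 From a Loss to a Concave Utility

**Lemma 2.5** *Suppose that $w:\Theta\to[0,1]$ satisfies $|c(P)-s(\mathbb E_Pw)|\le D$ for all $P$. Then $\Delta(c)\le4(D+2\varepsilon)$.*

**Proof:** Define

$$v(y):=\inf\{\mathbb E_Qw\mid Q\text{ is a lottery with mean at most } y \text{ in every coordinate}\}.$$

This function is convex and nonincreasing, and $0\le v\le w$. Hence $s(\mathbb E_Pv)\ge c(P)-D$.

Replace each outcome of $P$ by a lottery that nearly attains the infimum. This produces lotteries $Q_k\preceq P$ with $\mathbb E_{Q_k}w\downarrow\mathbb E_Pv$. They satisfy $s(\mathbb E_{Q_k}w)\le c(P)+D$. Pass to the limit using (2.1), or (A3) if $\mathbb E_Pv=0$. We obtain

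$$|c(P)-s(\mathbb E_Pv)|\le D+2\varepsilon .$$

Fix $b>2(D+2\varepsilon)$. It suffices to show $\Delta(c)\le2b$. We may assume $b<1$, because always $\Delta(c)\le1$. Since $s$ is nonincreasing,

$$c(P)\ge c(Q)+b\ \Longrightarrow\ \mathbb E_Pv<\mathbb E_Qv. \tag{2.7}$$

Thus $\kappa:=v(1-b)-v(1)>0$. By convexity, $v(t-b)-v(t)\ge\kappa$ for $b\le t\le1$.

Put $\tilde v(y):=v(y)+\kappa(1-\bar y)$, which decreases strictly along the diagonal. If $t:=c(P)+2b\le1$, then (2.7) gives

$$\mathbb E_P\tilde v\ge\mathbb E_Pv\ge v(t-b)\ge v(t)+\kappa\ge\tilde v(t).$$

If $t:=c(P)-2b\ge0$, it gives

$$\mathbb E_P\tilde v\le v(t+b)+\kappa\le v(t)\le\tilde v(t).$$

When an argument is truncated, the corresponding inequality follows from monotonicity. Hence $u:=(\tilde v(0)-\tilde v)/(\tilde v(0)-\tilde v(1))$ belongs to $\mathfrak U_2$ and fits $c$ within $2b$ at every lottery. □

## 3 Distance to Expected Utility with a General Specification

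The construction gives a characterization that needs no information on marginal utility.

**Theorem 3.1** *For every $d\ge1$ and every $c$ satisfying (A1)–(A3),*

$$\tfrac12\max\{\iota(c),\beta(c)\}\le\Delta(c)\le88\,\iota(c)+4\,\beta(c).$$

**Proof:** The lower bound is Lemma 2.1. For $\varepsilon>\iota(c)$, Lemma 2.3 and Proposition 2.4 verify the hypothesis of Lemma 2.5 with $D=20\varepsilon+\beta(c)$. Let $\varepsilon\downarrow\iota(c)$. □

**Remark 3.2** Small violations of risk aversion can be included. Suppose that $\tilde c$ satisfies (A1) and (A3), and that $P\succeq Q$ implies $\tilde c(P)\ge\tilde c(Q)-\mu$. Then

$$c(P):=\min\Big\{\sup_{Q\preceq P}\tilde c(Q),\ \max_j\mathbb E_P[y_j]\Big\}$$

satisfies (A1)–(A3) and is within $\mu$ of $\tilde c$. Such a change moves $\iota$ and $\beta$ by at most $2\mu$, and $\Delta$ by at most $\mu$. Hence $\Delta(\tilde c)\le88\iota(\tilde c)+4\beta(\tilde c)+185\mu$.

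Risk aversion cannot simply be dropped.

**Proposition 3.3** *Let $d=1$. For every $\varepsilon>0$ there is a function $c$ that satisfies (A1) and (A3), respects first order stochastic dominance, and has $\iota(c),\beta(c)\le\varepsilon$, but which no $u\in\mathfrak U_1$ fits at every lottery within less than $1/24$.*

**Proof:** See Appendix A. □

## 4 Distance to Expected Utility with Bounds on Marginal Utility

The index $\beta$ concerns mixtures with arbitrarily many branches, whereas the independence axiom concerns two. We now determine what approximate independence implies with no assumption on $\beta$.

Let $\mathfrak U(A)$ be the set of nondecreasing concave functions on $\mathbb R^d$ with

$$t\le u(y+t\mathbf 1)-u(y)\le At\qquad\text{for all } y\in\mathbb R^d,\ t\ge0 .$$

For $d=1$ this is the condition $1\le u'\le A$. The lower bound $1$ only fixes the scale of $u$. We use the following assumption.

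**(A4).** If $\mathbb E_Pu\ge\mathbb E_Qu$ for all $u\in\mathfrak U(A)$, then $c(P)\ge c(Q)$.

Assumption (A4) implies (A2). For $u\in\mathfrak U(A)$ we have $\mathbb E_{S_q}u\ge u(1)-Aq\ge u(1-Aq)$. So (A1) and (A4) give

$$s(q)\ge1-Aq, \tag{4.1}$$

and hence (A3).

### 4.1 Upper Bounds

With one attribute, the evaluation of a single standard gamble can replace (A4).

**Proposition 4.1** *Let $d=1$ and $0<\varepsilon\le1/2$. Let $c$ be $\varepsilon$-independent and satisfy (A1)–(A3). If $s(\eta)\ge1-\varepsilon$ for some $\eta>0$, then*

$$\Delta(c)\le C\varepsilon\log\frac{\log(1/\eta)}{\varepsilon}.$$

**Proof:** Risk aversion gives $s(\eta)\le1-\eta$, so $\eta\le\varepsilon$. Take $w$ from Lemma 2.3. Partition $[0,1]$ into the class $\{w\le\varepsilon\eta\}$ and the classes

$$\{\varepsilon\eta(1+\varepsilon)^{k-1}<w\le\varepsilon\eta(1+\varepsilon)^k\},\qquad k\ge1 .$$

Since $\log(1+\varepsilon)\ge\varepsilon$, the number $n$ of nonempty classes is at most $3\log(1/\eta)/\varepsilon$.

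Given $P$, form $P_\downarrow$ by moving each outcome to the smallest outcome of $P$ in its class. Form $P_\uparrow$ in the same way with the largest. Both lotteries have at most $n$ outcomes, and

$$c(P_\downarrow)\le c(P)\le c(P_\uparrow).$$

Let $a$ and $b$ be the expected losses of any two of these three lotteries. Then

$$a\le(1+\varepsilon)b+\varepsilon\eta\le(1+2\varepsilon)\max\{b,\eta\}.$$

By the hypothesis on $\eta$ and (2.1),

$$s(b)\le s(\max\{b,\eta\})+\varepsilon\le s((1-2\varepsilon)a)+\varepsilon\le s(a)+5\varepsilon .$$

Applying Proposition 2.4 to $P_\downarrow$ and $P_\uparrow$ now gives

$$|c(P)-s(\mathbb E_Pw)|\le25\varepsilon+3\varepsilon\lceil\log n\rceil .$$

Lemma 2.5 completes the proof. □

This argument uses the total order of the outcomes. With several attributes we use a grid instead.

**Proposition 4.2** *Let $A\ge2$ and $0<\varepsilon\le1/(2d)$. If $c$ is $\varepsilon$-independent and satisfies (A1) and (A4), then $\Delta(c)\le Cd\varepsilon\log(A/(d\varepsilon))$.*

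**Proof:** Put $t:=d\varepsilon$ and $k:=\lceil A/t^2\rceil$. Partition $\Theta$ into $k^d$ cubes of side $1/k$. Let $T$ send each outcome to the center of its cube, and let $P'$ be the image of $P$ under $T$.

Each $u\in\mathfrak U(A)$ is $A$-Lipschitz in the maximum norm, because $y\le z+\|y-z\|_\infty\mathbf 1$. Also $u(1)-u(1-t)\ge t$ and $t^2\ge A/k$. Thus (A4) gives

$$c((1-t)P+t[1])\ge c((1-t)P'+t[1-t]).$$

The left side is at most $c(P)+t+2\varepsilon$ by Lemma 2.2(ii). The right side is at least $c(P')-t-3\varepsilon$ by (2.3). The same argument applies with $P$ and $P'$ exchanged, so $|c(P)-c(P')|\le7d\varepsilon$.

Take $w$ from Lemma 2.3 and apply Proposition 2.4 to $P'$. We obtain

$$|c(P)-s(\mathbb E_P[w\circ T])|\le7d\varepsilon+20\varepsilon+3\varepsilon\lceil d\log k\rceil .$$

Since $\log k\le2\log(A/(d\varepsilon))$, the result follows from Lemma 2.5 applied to $w\circ T$. □

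### 4.2 Lower Bounds and the Main Theorem

We construct a utility set in which any two members can almost be replaced by a single more pessimistic member, while $N$ members cannot. The truncated logarithmic weights are adapted from the entropy functionals of Ribe (1979) and Kalton and Peck (1979). Placing them inside a max-min criterion ensures risk aversion.

**Lemma 4.3** *Let $N\ge2$ and $\alpha,\gamma\in(0,1]$. Suppose that nonincreasing affine functions $\ell_0,\dots,\ell_N$ on $\mathbb R^d$ and points $y^1,\dots,y^N\in\Theta$ satisfy the following conditions.*

*(a) For $i\ge1$, we have $\ell_i(y^i)\ge\alpha$ and $(1+\gamma)\ell_j(y^i)\le\ell_i(y^i)$ for all $j\ne i$.*

*(b) For all $i$, we have $\ell_i(0)\le\ell_0(0)$ and $\ell_i(\tfrac34\mathbf 1)\le0$.*

*(c) For all $i$, we have $\ell_i(0)-\ell_i(\mathbf 1)\le(A-1)/2$.*

*Then there is a set $\mathcal U\subseteq\mathfrak U_2$ whose max-min certainty equivalent $c$ satisfies (A1) and (A4), is $(\gamma/\log N)$-independent, and has $\beta(c)\ge\alpha^2\gamma/27$.*

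**Proof:** For a probability vector $r\in\mathbb R^N$, put $\theta_0(r):=1$ and

$$\theta_i(r):=\frac{\log\max\{1,Nr_i\}}{\log N}\in[0,1],\qquad i=1,\dots,N .$$

Define

$$w_r(y):=1-\bar y+\max_{0\le i\le N}(1+\gamma\theta_i(r))\max\{\ell_i(y),0\},\qquad W(P):=\max_r\mathbb E_Pw_r .$$

By (c), $-w_r\in\mathfrak U(A)$. Taking $r$ to be a unit vector shows that

$$w^*(y):=W(\delta_y)=1-\bar y+(1+\gamma)\max\{0,\ell_0(y),\dots,\ell_N(y)\}.$$

By (b), $w_r(0)=w^*(0)$, and $w_r(t)=w^*(t)=1-t$ for $3/4\le t\le1$.

Let $\mathcal U$ consist of the functions $1-w_r/w^*(0)$. Its max-min certainty equivalent is the unique solution of $w^*(c(P))=W(P)$. It satisfies (A1) and (A4).

*Approximate independence.* Put $\zeta:=\gamma/\log N$. For $r''=(r+r')/2$ we have

$$\theta_i(r'')\ge\max\{\theta_i(r),\theta_i(r')\}-1/\log N .$$

Hence $w_{r''}\ge(1-\zeta)\max\{w_r,w_{r'}\}$ on $\Theta$. Choosing $r$ optimal for $P$ and $r'$ optimal for $R$ gives the first inequality in

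$$(1-\zeta)\big(\lambda W(P)+(1-\lambda)W(R)\big)\le W(\lambda P+(1-\lambda)R)\le\lambda W(P)+(1-\lambda)W(R). \tag{4.2}$$

The second inequality is the convexity of $W$.

Suppose $c(P)\ge c(Q)$, and let $P'$ and $Q'$ be the two mixtures in (1.2). By (4.2), $(1-\zeta)W(P')\le W(Q')$. With $t:=c(P')$, convexity of $w^*$ gives

$$w^*(t+\zeta(1-t))\le(1-\zeta)w^*(t)\le W(Q').$$

Thus $c(Q')\le c(P')+\zeta$, which proves (1.2).

*Violation of betweenness.* Put $h:=\alpha/4$ and $P_i:=G(h/w^*(y^i),y^i)$. Then $W(P_i)=h$, so $c(P_i)=1-h$. Let $\bar P:=N^{-1}\sum_{i=1}^NP_i$. By (a),

$$\frac{w_r(y^i)}{w^*(y^i)}=1-\gamma(1-\theta_i(r))\frac{\ell_i(y^i)}{w^*(y^i)}\le1-\frac{\alpha\gamma}{3}(1-\theta_i(r)).$$

Since $\log z\le5z/9$ for $z>0$, the average of $\theta_1(r),\dots,\theta_N(r)$ is at most $5/9$. Therefore $W(\bar P)\le h(1-4\alpha\gamma/27)$, and

$$c(\bar P)\ge1-h+\alpha^2\gamma/27. \tag{4.3}$$

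This proves the bound on $\beta(c)$. □

Define

$$\Phi_d(\varepsilon,A):=\begin{cases}\min\{1,\ \varepsilon\log((\log A)/\varepsilon)\},& d=1,\\[2pt] \min\{1,\ d\varepsilon\log(A/(d\varepsilon))\},& d\ge2.\end{cases}$$

**Theorem 4.4** *There is an absolute constant $C$ with the following properties. Let $d\ge1$, $A\ge2$ and $0<\varepsilon\le1/(2d)$.*

*(i) Every $\varepsilon$-independent $c$ satisfying (A1) and (A4) has $\Delta(c)\le C\,\Phi_d(\varepsilon,A)$.*

*(ii) There is such a $c$ that no $u\in\mathfrak U_1$ fits at every lottery within less than $\Phi_d(\varepsilon,A)/C$. It can be taken to be a max-min certainty equivalent over a subset of $\mathfrak U_2$.*

**Proof:** For $d\ge2$, part (i) follows from Proposition 4.2 and $\Delta(c)\le1$. For $d=1$, use Proposition 4.1 with $\eta=\varepsilon/A$, as (4.1) permits, and note that $\log(A/\varepsilon)\le2(\log A)/\varepsilon$.

For part (ii), by Lemma 2.1 it suffices to apply Lemma 4.3 with $\alpha$ an absolute constant, $\gamma\le\varepsilon\log N$, and $\gamma\ge\Phi_d/C$. We give three constructions.

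*One attribute: dependence on $A$.* Let

$$N:=2+\lfloor\tfrac14\log(A-1)\rfloor,\qquad\gamma:=\min\{1,\varepsilon\log N\},\qquad\kappa:=2^{-13}.$$

Put $y^i:=4^{-i}$ for $1\le i\le N$ and $y^0:=4^{-N-1}$, and define

$$\ell_i(y):=\kappa\,(2y^i-y)/(y^i)^2. \tag{4.4}$$

Then $\ell_i(y^i)\ge4\kappa$. For $j\neq i$, the ratio $z=y^i/y^j$ is at most $1/4$ or at least $4$, so

$$\ell_j(y^i)/\ell_i(y^i)=z(2-z)\le7/16 .$$

Hence (a) holds with $\alpha=4\kappa$. Condition (b) is immediate. The largest absolute slope is $\kappa16^{N+1}\le(A-1)/2$, which gives (c).

Finally, $N\ge\max\{2,(\log A)/4\}$, so $\log N\ge(1+\log\log A)/4$. Therefore

$$\gamma\ge\tfrac14\min\{1,\varepsilon(1+\log\log A)\}. \tag{4.5}$$

*One attribute: dependence on $\varepsilon$.* If $\varepsilon>1/32$, then (4.5) already suffices. Otherwise let $N:=\lfloor(4\varepsilon)^{-1/3}\rfloor\ge2$ and $\gamma:=\varepsilon\log N$. Then

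$$\tfrac1{10}\,\varepsilon\log(1/\varepsilon)\le\gamma\le\varepsilon N\le1/(4N^2).$$

For $0\le i\le N$ put

$$y^i:=\frac{i}{2N},\qquad\ell_i(y):=\frac{(1-y)^2-(y-y^i)^2}{4}.$$

These affine functions have slopes in $[-1/2,0]$ and satisfy (b). We have $1/16\le\ell_i(y^i)\le1/4$ and, for $j\ne i$,

$$\ell_j(y^i)\le\ell_i(y^i)-\frac1{16N^2}\le(1-\gamma)\ell_i(y^i).$$

Thus (a) holds with $\alpha=1/16$. The better of the two constructions proves (ii) for $d=1$.

*Several attributes.* Put

$$m:=d-1,\qquad X:=A/(d\varepsilon)\ge4,\qquad\gamma:=\Phi_d/400,\qquad\sigma:=\gamma/A .$$

Choose a maximal set $z^0=0,z^1,\dots,z^N$ in $[0,1]^m$ with pairwise Euclidean distances at least $\sqrt{2m\sigma}$. The balls of that radius around these points cover the cube. Each has volume at most $(4\pi e\sigma)^{m/2}\le(35\sigma)^{m/2}$. Since $A/\Phi_d\ge X/\log X\ge X^{1/3}$,

$$N+1\ge(35\sigma)^{-m/2}\ge(9X^{1/3})^{m/2}\ge3X^{m/6}.$$

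Hence $N\ge2$ and $\log N\ge(d/12)\log X$, which gives $\gamma\le\varepsilon\log N$.

Write $y=(z,y_d)$ with $z\in\mathbb R^m$, and put $g(z):=\frac1{2m}\sum_j(1-z_j)^2$. Define

$$y^i:=(z^i,g(z^i)),\qquad\ell_i(y):=\frac18+\frac{A-1}{4}\Big(g(z)-\frac{\|z-z^i\|_2^2}{2m}-y_d\Big).$$

The expression in parentheses is affine and nonincreasing. It decreases by at most $2$ from $0$ to $\mathbf 1$, and it is at most $-1/2$ at $\frac34\mathbf 1$. At $y=0$ it is largest for $i=0$. So (b) and (c) hold. Also $\ell_i(y^i)=1/8$ and, for $j\ne i$,

$$\ell_j(y^i)\le\frac18-\frac{(A-1)\sigma}{4}\le\frac{1-\gamma}{8}.$$

Thus (a) holds with $\alpha=1/8$. □

**Corollary 4.5** *Let $d=1$. For every $\varepsilon>0$ there is an $\varepsilon$-independent $c$ satisfying (A1)–(A3) that no $u\in\mathfrak U_1$ fits at every lottery within less than $1/54$.*

**Proof:** Use (4.4) with $\kappa=1/4$, $\alpha=\gamma=1$, an integer $N\ge\max\{2,2^{1/\varepsilon}\}$, and $A$ large enough for (c). Apply Lemmas 4.3 and 2.1. □

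## 5 Application: Robust Decisions from Ranges

We return to model (1.1), assuming that each $\xi(x)$ has finite support in $\Theta$. After rescaling wealth, this covers the scenario-based portfolio problem of Hu and Mehrotra (2012). Consider the utility set obtained from ranges of half-width $D$ for the gambles $G(p,y)$:

$$\mathcal U(D):=\{u\in\mathfrak U_2\mid u\text{ fits }c\text{ within }D\text{ at }G(p,y)\text{ for all }p\in[0,1],\ y\in\Theta\}.$$

The next theorem evaluates the robust decision by the decision maker's own certainty equivalent, which need not come from any utility function.

**Theorem 5.1** *Let $c$ satisfy (A1)–(A3), and let $D>\Delta(c)$. Then $\mathcal U(D)$ is nonempty. If $x^*$ solves (1.1) for any nonempty $\mathcal U\subseteq\mathcal U(D)$, then*

$$c(\xi(x^*))\ge\sup_{x\in\mathcal X}c(\xi(x))-72D .$$

**Proof:** Nonemptiness follows from the definition of $\Delta$. By Lemma 2.1, $c$ is $2D$-independent and $\beta(c)\le2D$.

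Let $u\in\mathcal U$ and $w:=1-u$. The gambles $G(p,y)$ and $S_{pw(y)}=G(pw(y),0)$ have the same expected utility. By Lemma 2.1, $w$ is $2D$-calibrated. Proposition 2.4, with $\rho=\varepsilon=2D$, then gives

$$|c(P)-s(\mathbb E_P[1-u])|\le34D\qquad\text{for all }P\text{ and all }u\in\mathcal U .$$

Pass to the supremum of the expected loss over $u\in\mathcal U$, using (2.1). We obtain

$$c(\xi(x))-38D\le s(1-\pi(x))\le c(\xi(x))+34D .$$

Since $s$ is nonincreasing, $x^*$ maximizes the middle term. The claim follows. □

**Corollary 5.2** *Let $A\ge2$ and $0<\varepsilon\le1/(2d)$, and consider the $\varepsilon$-independent decision makers satisfying (A1) and (A4). With $D$ a suitable constant multiple of $\Phi_d(\varepsilon,A)$, model (1.1) over $\mathcal U(D)$ loses at most $C\Phi_d(\varepsilon,A)$ in certainty equivalent. No rule that observes $c$ only on the gambles $G(p,y)$, even a randomized rule, guarantees an expected loss below $\Phi_d(\varepsilon,A)/C$ in every decision problem.*

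**Proof:** The first claim follows from Theorems 4.4 and 5.1.

For the second, take the decision maker $c$ of Theorem 4.4(ii), and use the notation of Lemma 4.3. Put $g:=\alpha^2\gamma/27$, which is at least $\Phi_d/C$. Let $c^*$ be the certainty equivalent of the expected utility maximizer with utility $-w^*\in\mathfrak U(A)$. This decision maker also belongs to the class under consideration.

Since $W(G(p,y))=pw^*(y)$, the two decision makers agree on every observed gamble. However, $c^*(\bar P)=1-h$, while $c(\bar P)\ge1-h+g$ by (4.3). In the choice between $\bar P$ and $[1-h+g/2]$, every rule has expected loss at least $g/4$ for one of them. □

## 6 Conclusions

Under risk aversion and bounds on marginal utility, small monetary violations of independence imply that one concave utility nearly reproduces all certainty equivalents. We have found the exact order of the error. The bounds on marginal utility cannot be omitted. They enter through $\log\log A$ with one attribute and through $\log A$ with several. The same order gives a sufficient width for the ranges in a robust utility model and the best worst-case loss attainable from the underlying two-outcome gambles.

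The numerical constants have not been optimized. The hypothesis of $\varepsilon$-independence concerns all lotteries, as the exact axiom does. What can be concluded when it has been checked only on a sample of questions remains open.

## A The proof of Proposition 3.3

We may assume $\varepsilon\le1/10$. Put $B:=2/\varepsilon$, $a:=1/2-\varepsilon/4$ and $b:=1/2+\varepsilon/4$. For $k=1,2$, let $J_k$ equal $0$ on $[0,a]$, $k/3$ at $1/2$, and $1$ on $[b,1]$, with linear interpolation. Let $u_k(t):=t+BJ_k(t)$ and $c_k(P):=u_k^{-1}(\mathbb E_Pu_k)$. Define

$$c:=\min\{c_1,\tfrac12\}+\max\{c_2,\tfrac12\}-\tfrac12 .$$

This function satisfies (A1) and (A3) and respects first order dominance. The reflection $t\mapsto1-t$ turns $c_1$ into $1-c_2$ and $c$ into $1-c$.

Call $P$ *low* if $c_1(P)<a$, and *high* if $c_2(P)>b$. Since $u_2\le2u_1$, a low lottery has $\mathbb E_Pu_2<1$. Hence $c_2(P)<1/2$ and $c(P)=c_1(P)$. By reflection, a high lottery has $c(P)=c_2(P)$. All other lotteries have $c(P)\in[a,b]$.

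*Betweenness.* The set $\{c\le t\}$ equals $\{c_1\le t\}$ for $t<a$, and $\{c_2\le t\}$ for $t\ge b$. These sets and their complements are closed under mixing. Thus $\beta(c)\le b-a=\varepsilon/2$.

*Independence.* Suppose that $c(P)\ge c(Q)+\varepsilon$, but that the mixtures in (1.2) satisfy $c(P')<c(Q')-\varepsilon$. Then $Q$ is low or $P$ is high. By reflection we may assume that $Q$ is low. It follows that $c_1(P)>c_1(Q)$, so $c_1(P')\ge c_1(Q')$.

If $P'$ were low, then $Q'$ would be low with $c(Q')\le c(P')$. So $P'$ is not low, and $Q'$ must be high. Therefore

$$B<\mathbb E_{Q'}u_2\le\lambda+(1-\lambda)(B+1),$$

which gives $\lambda<1/B$. Consequently $\mathbb E_{P'}u_2\ge\mathbb E_{Q'}u_2-1/B$. Since $u_2$ has slope at least $1$ and $P'$ is not low,

$$c(P')\ge c_2(P')-\varepsilon/2\ge c(Q')-1/B-\varepsilon/2=c(Q')-\varepsilon .$$

This is a contradiction, so $\iota(c)\le\varepsilon$.

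*Distance.* Let $p:=1/(2B)$. The lotteries

$$p[\tfrac12]+(1-p)[0]\qquad\text{and}\qquad\tfrac p2[1]+(1-\tfrac p2)[0]$$

are low. Their certainty equivalents are $1/6+1/(4B)$ and $1/4+1/(4B)$, which differ by $1/12$. If $u\in\mathfrak U_1$ fits $c$ within $D<1/24$ at every lottery, Lemma 2.1 forces $u(1/2)<1/2$. The reflected lotteries force $u(1/2)>1/2$. Hence no such $u$ exists. □
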